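# Second- and Higher-Order Differentiability of Rigid-Body Dynamics Through Simultaneous Plastic Impacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several contacts close at the same instant, a perturbation can change their order. This paper determines when the motion is nevertheless twice continuously differentiable in its initial state. The setting is a smooth mechanical system with potential forces, independent contacts, transversal plastic impacts, and no release of contact. A necessary and sufficient condition is given for any number of frictionless or sticking contacts, and it is checked one pair at a time. For two frictionless contacts that are not orthogonal in the kinetic metric, every order is settled: the flow is $C^k$ exactly when the two gaps decouple from the other coordinates to order $k$. If each pair of contacts leaves some freedom of motion, a mass matrix can guarantee two derivatives for all potentials, but never three. For floating-base robots with revolute or spherical joints on flat ground, a simultaneous landing of two distinct sticking point feet is never even $C^1$.

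## I. Notations, Acronyms and Outline

Third-order tensors are written in calligraphic letters. A term $O(|x|^k)$ in a Lagrangian or Routhian is a polynomial in the velocities and momenta whose coefficients are smooth and $O(|x|^k)$. All statements are local, near the touchdown defined in Sec. II.

Acronyms:

1. FO, SO: first-order, second-order
2. ID: Inverse Dynamics
3. KKT: Karush–Kuhn–Tucker

Ref. [1] derives the FO/SO derivatives of the KKT and impact dynamics for a given set of active contacts, and Ref. [2] uses them in a SO trajectory optimizer. In many gaits several feet land together. A perturbed motion lands them one at a time, and each order has its own Hessian. The question here is when these Hessians agree.

For a fixed order, differentiability is classical [3]. For unilateral contacts, Ballard [4] and Paoli [5] prove continuity under conditions on the angles between the constraints. Pace and Burden show that orthogonal constraints give a piecewise differentiable flow [6]. They also show that inertially decoupled limbs, interacting only through forces on a body, give a $C^1$ flow [7]. Their model allows restitution, lift-off and velocity-dependent forces, which are excluded here. Rijnen et al. [8] compute one-sided FO sensitivities. None of these works gives a criterion for the second derivatives to agree across a change of order.

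Section II fixes the model, and Sec. III lists the conditions and results. Section IV derives four preliminary identities (K1–K4). Sections V and VI treat orthogonal and oblique pairs, and Sec. VII extends the results to many contacts. Section VIII varies the potential, while Sec. IX treats robots and examples.

## II. Touchdown Model

### A. KKT and Impact Dynamics

In local coordinates $q\in\mathbb R^n$, the Lagrangian is:

$$L=\tfrac12\dot q^\top M(q)\dot q-U(t,q)\tag{1}$$

where $M$ is positive definite. The potential $U$ may contain gravity, springs, and feedforward torques on one-degree-of-freedom joints. All data are smooth.

There are $m\ge2$ contacts. Contact $i$ has coordinates $x_i(q)\in\mathbb R^{n_i}$, whose first entry is the gap $h_i$. It is *frictionless* if $n_i=1$ and *sticking* if $n_i\ge2$. The Jacobians $J_i=\partial x_i/\partial q$, stacked together, have full row rank. Let $G_{ij}=J_iM^{-1}J_j^\top$.

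For an active set $S$, the KKT dynamics and the impact dynamics with zero restitution [1] are:

$$\frac{d}{dt}\frac{\partial L}{\partial\dot q}-\frac{\partial L}{\partial q}=J_S^\top\lambda,\qquad J_S\dot q=0,\qquad \dot q_+=P_S\dot q_-\tag{2}$$

where $P_S$ is the $M$-orthogonal projection onto $\ker J_S$. A contact joins $S$ when its gap vanishes, and it stays in $S$. This is also the unilateral motion whenever the impulses and forces are physically admissible. For two frictionless contacts, that holds if $G_{12}<0$ and the contact forces are positive.

The nominal motion is in flight until the time $t^*$. It then reaches a state $(q^*,v^*)$ at which all $m$ gaps vanish. The touchdown is assumed transversal:

$$\frac{\partial h_i}{\partial q}P_Sv^*<0\qquad\text{for all }S\text{ and all }i\notin S\tag{3}$$

The flow is called $C^k$ if the following holds for every motion near the nominal one. At each time near $t^*$ that is not an impact time of that motion, the state is locally a $C^k$ function of the initial flight state. Times between two impacts are included.

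### B. Quantities Attached to a Pair

Let $\Gamma_{ij}$ be the set near $q^*$ where $h_i=h_j=0$ and the other gaps are nonnegative. A *stance manifold* is a level set of $(x_i,x_j)$ in $\Gamma_{ij}$. The pair is *orthogonal* if $G_{ij}=0$ on $\Gamma_{ij}$. For a frictionless pair, the kinetic angle is given by:

$$\cos\theta_{ij}=-G_{ij}/\sqrt{G_{ii}G_{jj}}\tag{4}$$

In flight, the velocity-dependent part of $\ddot x_i$ is $\mathcal K_i(\dot q,\dot q)$, with the symmetric tensor:

$$\mathcal K_i=\frac{\partial J_i}{\partial q}-\frac12J_iM^{-1}\frac{\partial^2\,\mathrm{ID}}{\partial\dot q^2}\tag{5}$$

The last factor is one of the tensors computed in Ref. [1].

### C. Admissible Coordinates

The motion does not change if $x_i$ is replaced by $x_i+h_i\psi_i(q)$, where the first entry of $\psi_i$ exceeds $-1$. Such contact coordinates, completed by any further coordinates $y$, are called *admissible*.

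A frictionless pair *splits to order $k$* if there are admissible coordinates $(x,y)$, with $x=(x_1,x_2)$, in which:

$$L=L_x(t,x,\dot x)+L_y(t,y,\dot y)+O(|x|^k)\tag{6}$$

Here $L_x$ and $L_y$ have the form of Eq. 1. The pair *splits exactly* if the remainder is zero.

## III. Conditions and Results

Three conditions on a pair $(i,j)$ are used.

**C1** (angle). If both contacts are frictionless, $\theta_{ij}$ is constant on $\Gamma_{ij}$. Otherwise, the pair is orthogonal.

**C2** (curvature). On $\Gamma_{ij}$, for all $w\in\operatorname{range}(P_{\{i\}}M^{-1}J_j^\top)$ and $v\in\ker J_i$:

$$\mathcal K_i(w,v)=\begin{cases}\kappa_i\sqrt{G_{ii}}\;w^\top Mv,&\text{if } n_i=1\\ 0,&\text{if } n_i\ge2\end{cases}$$

where the scalar $\kappa_i$ is constant on each stance manifold. The same holds with $i$ and $j$ exchanged.

**C3** (load). Either the pair is orthogonal, or it is frictionless and the scaled forces $\sqrt{G_{ii}}\lambda_i$ and $\sqrt{G_{jj}}\lambda_j$ for $S=\{i,j\}$ depend on time alone, and not on the state.

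The conditions are the same in all admissible coordinates. Indeed, on $h_i=0$ a change of coordinates multiplies $J_i$ and the restriction of $\mathcal K_i$ to $\ker J_i$ by the same invertible matrix.

**Theorem 1.** *In the model of Sec. II, the flow is $C^2$ if and only if every pair satisfies C1, C2 and C3.*

**Theorem 2.** *Let all contacts be frictionless, with $G_{ij}(q^*)\neq0$ for every pair.*

*(a) For $m=2$ and any $k\ge1$, the flow is $C^k$ if and only if the pair splits to order $k$.*

*(b) For $m=2$ and analytic data, the flow is $C^k$ for all $k$ if and only if the pair splits exactly.*

*(c) For $m\ge3$ and analytic data, the flow is $C^k$ for all $k$ if and only if, in some admissible coordinates with $x\in\mathbb R^m$,*

$$L=\tfrac12\dot x^\top\Lambda\dot x-\tfrac12\mu(t)\,x^\top\Lambda x-f(t)^\top x+L_y(t,y,\dot y)\tag{7}$$

*for a constant matrix $\Lambda$, a scalar $\mu(t)$ and a vector $f(t)$.*

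**Theorem 3.** *Fix $M$, the contacts and $(t^*,q^*,v^*)$, and let $n>n_i+n_j$ for every pair. The flow is $C^2$ for all potentials if and only if every pair is orthogonal and satisfies C2. There is also a function $U_1(q)$ such that, for any $U$, the flow with potential $U+\epsilon U_1$ is $C^3$ for at most one value of $\epsilon$.*

**Theorem 4.** *Consider a spatial floating-base tree with revolute or spherical joints and with $M$ positive definite everywhere. Let two of the contacts in Sec. II be point feet landing at distinct points of a flat ground.*

*(a) If both feet stick ($n_i=3$), the flow is not $C^1$.*

*(b) If both feet are frictionless and no link has its mass confined to a plane, the flow can be $C^2$ only if this pair is orthogonal.*

## IV. Identities for a Pair of Contacts

### A. Branches

The selection functions of Ref. [6] are used. For an ordered list $\sigma$ of contacts, the *branch* $\Phi_\sigma$ integrates forward or backward until the first listed gap vanishes, and applies the impact. It repeats this for the other listed contacts, and then integrates to a fixed time. Each branch is smooth, by Eq. 3 and the implicit function theorem.

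The *lag* of a pair is the difference of the times at which its gaps would vanish in flight. Since $P_{\{i,j\}}P_{\{i\}}=P_{\{i,j\}}$, the branches $\Phi_{ij}$ and $\Phi_{ji}$ agree at zero lag. The pair *commutes to order $k$* if their derivatives up to order $k$ agree at all states, near the nominal one, that reach $\Gamma_{ij}$.

Closing some contacts gives a system of the same kind, so these definitions apply to it as well.

### B. Test Motions

Consider the pair $(1,2)$ and a point of $\Gamma_{12}$, reached at a time near $t^*$. Shift $t$ and $x=(x_1,x_2)$ so that both vanish there, and let $E=\{x=0\}$. The kinetic energy is:

$$\tfrac12\dot x^\top\Lambda\dot x+\tfrac12(\dot y-A\dot x)^\top D(\dot y-A\dot x)$$

where $\Lambda$ is the inverse of the matrix with blocks $G_{ij}$, $i,j\in\{1,2\}$. Replacing $y$ by $y-A(0,y)x$ gives $A=0$ on $E$. Rescaling gives $\Lambda_{ii}=1$ on $E$ for each frictionless contact. Both normalizations are kept from here on.

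Let $\eta=\partial L/\partial\dot y$ and $z=(y,\eta)$. The Routhian $R=\eta^\top\dot y-L$ is:

$$R=\tfrac12\eta^\top D^{-1}\eta+U+\eta^\top A\dot x-\tfrac12\dot x^\top\Lambda\dot x\tag{8}$$

This form treats $x$ as an input that drives $z$, as in the theory of moving constraints [9]. Write $X_F=(\partial F/\partial\eta,\,-\partial F/\partial y)$. Let $H_0(t,z)$ be the value of $R$ at $x=\dot x=0$, and let $\varphi_t$ be the flow of $X_{H_0}$ from time $0$.

A *test motion* starts at $t=0$ from:

$$x_1=0,\qquad x_2=-su_2,\qquad \dot x=(u_1,u_2),\qquad z=\bar z$$

Its lag is $s+O(s^2)$. Let $\Delta(s)=(\Delta x,\Delta z)$ be $\Phi_{12}-\Phi_{21}$, with final time $0$. Define:

$$u_1'=u_1+\Lambda_{11}^{-1}\Lambda_{12}u_2,\qquad u_2'=u_2+\Lambda_{22}^{-1}\Lambda_{21}u_1$$

and let $\rho_i$ be the first entry of $u_i$ divided by that of $u_i'$. Before both contacts are closed, the branches consist of three arcs:

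| Arc | Branch | Closed contact | $\dot x$, up to $O(s)$ | Signed duration, up to $O(s^2)$ |
|---|---|---|---|---|
| I | 12 | 1 | $(0,u_2')$ | $\rho_2s$ |
| II | 21 | none | $(u_1,u_2)$ | $s$ |
| III | 21 | 2 | $(u_1',0)$ | $-\rho_1s$ |

Write $\oint=\int_{\rm I}-\int_{\rm II}-\int_{\rm III}$.

### C. Identities

**K1.** If the flow is $C^k$, every pair commutes to order $k$. Conversely, the flow is $C^k$ if every pair commutes to order $k$ in each system obtained by closing a set of other contacts, including the empty set.

**K2.** A pair commutes to order $k$ if and only if $\Delta(s)=O(s^{k+1})$ for all test motions.

**K3.** The arcs are as tabulated. If $x_f$ bounds the final values of $|x|$ on both branches, then:

$$\Delta x=\oint\dot x\,dt,\qquad \Delta z=\oint(\partial\varphi_t)^{-1}X_{R-H_0}\,dt+O(|s|\,x_f)\tag{9}$$

**K4.** A pair commutes to order one if and only if it satisfies C1.

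These are derived in turn.

**K1.** Suppose that $i$ and $j$ land together while the other gaps are positive. Shortly afterwards, the flow is $\Phi_{ij}$ on one side of zero lag and $\Phi_{ji}$ on the other. If the flow is $C^k$, their derivatives agree. Continuity extends this to the boundary of $\Gamma_{ij}$.

For the converse, open gaps decrease strictly. The true motion therefore follows a branch on the closed set where that branch has nondecreasing impact times. At a given initial state, the branches that apply are related by exchanges of adjacent contacts with equal impact times. Hence they share their derivatives up to order $k$, and no other branch occurs nearby. These common derivatives are continuous. By Taylor's formula on each branch, they are the derivatives of the flow.

**K2.** Suppose that the difference of the branches is $(\text{lag})^pF$ with $F$ smooth and $p\le k$. If $\Delta=O(s^{k+1})$ for all test motions, then $F$ vanishes at zero lag, and one more factor can be extracted. Induction proves the claim at interior points, and continuity proves it at the boundary. The argument also allows parameters, such as the positions of closed contacts. The other direction is immediate.

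**K3.** Contact forces have no $y$ component. In every mode, Eq. 2 therefore reads:

$$\dot z=X_R,\qquad \frac{d}{dt}\big(\Lambda\dot x-A^\top\eta\big)+\frac{\partial R}{\partial x}=\lambda\tag{10}$$

with $\lambda_i=0$ for an open contact. An impact preserves $z$, and it preserves $(\Lambda\dot x)_i$ for an open contact $i$. This gives the table.

Along an arc, the derivative of $\varphi_t^{-1}(z)$ is the integrand for $\Delta z$ in Eq. 9. The final return to $t=0$ takes a time $O(s)$, and its vector field differs from $X_{H_0}$ by $O(x_f)$.

**K4.** Using Eq. 9:

$$\Delta x_i=s(\rho_iu_i'-u_i)+O(s^2),\qquad \Delta z=\Big(0,\ \tfrac12\oint\dot x^\top\frac{\partial\Lambda}{\partial y}\dot x\,dt\Big)+O(s^2)$$

For an orthogonal pair, $u_i'=u_i$ and $\rho_i=1$, so both leading terms vanish.

If $n_2\ge2$, vanishing of the leading term of $\Delta x_2$ makes $\Lambda_{22}^{-1}\Lambda_{21}u_1$ parallel to $u_2$ for an open set of velocities. This forces $\Lambda_{21}=0$, and hence $G_{21}=0$. The case $n_1\ge2$ is symmetric.

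For a frictionless pair, $\Delta x=0$ and $\Lambda_{12}=\cos\theta_{12}$ on $E$. Then $\Delta\eta=-s\,u_1u_2\,\partial_y\cos\theta_{12}+O(s^2)$, which gives C1. ∎

## V. SO Derivatives for an Orthogonal Pair

This section shows that an orthogonal pair commutes to order two if and only if it satisfies C2.

### A. Normal Form

Since $\Lambda_{12}$ vanishes where $h_1=h_2=0$:

$$\Lambda_{12}=h_1Q_1(y)+h_2Q_2(y)+O(|x|^2)$$

Let $\Lambda_i(y)$ be the value of $\Lambda_{ii}$ on $E$. The admissible substitution:

$$x_1\to x_1-h_1\Lambda_1^{-1}Q_1x_2,\qquad x_2\to x_2-h_2\Lambda_2^{-1}Q_2^\top x_1$$

gives $\Lambda_{12}=O(|x|^2)$. Adding to $y$ a bilinear function of $(x_1,x_2)$ removes the part of $A\dot x$ that is bilinear in $(x_1,\dot x_2)$. Expanding Eq. 8:

$$R=H_0+R_1+R_2+R_{12}+O(|x|^2)$$

$$R_{12}=\eta^\top a[\dot x_1,x_2]-\tfrac12\dot x_1^\top B_1[x_2]\dot x_1-\tfrac12\dot x_2^\top B_2[x_1]\dot x_2\tag{11}$$

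Here $R_i=-\frac12\dot x_i^\top\Lambda_i\dot x_i+O(|x_i|)$ does not involve the other contact. The map $a$ is bilinear. Each $B_i[\cdot]$ is a symmetric matrix that is linear in its argument. The coefficients of $a$ and $B_i$ depend on $y$.

### B. Difference of the Branches

At $s=t=0$, let $\alpha_i$ be the acceleration of $x_i$ when the other contact is closed, and let $\alpha_i+\beta_i$ be its acceleration in flight. At $x=0$, the velocity $\dot y$ is the same in all modes, and $\dot\eta$ drops out of the second part of Eq. 10. Only $R_{12}$ therefore contributes to $\beta_i$. For every vector $w$ of the appropriate size:

$$\begin{aligned}w^\top\Lambda_1\beta_1&=\eta^\top a[w,u_2]-w^\top B_1[u_2]u_1+\tfrac12u_2^\top B_2[w]u_2\\ w^\top\Lambda_2\beta_2&=-\eta^\top a[u_1,w]-w^\top B_2[u_1]u_2+\tfrac12u_1^\top B_1[w]u_1\end{aligned}\tag{12}$$

An impact changes the velocity of the other contact by $O(s^2)$, because $\Lambda_{12}=O(s^2)$. Up to $O(s^2)$, the velocities of the open contacts are:

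$$\begin{aligned}\text{I:}&\quad\dot x_2=u_2+\alpha_2t\\ \text{II:}&\quad\dot x_i=u_i+(\alpha_i+\beta_i)t\\ \text{III:}&\quad\dot x_1=u_1+\alpha_1t+\beta_1s\end{aligned}$$

Let $T_{\rm I},T_{\rm II},T_{\rm III}$ be the end times of the arcs. Both $T_{\rm I}-T_{\rm II}$ and $T_{\rm III}$ are $O(s^2)$, and so is $x_f$.

Let $F(t,x_i,\dot x_i)$ be smooth and vanish at $x_i=\dot x_i=0$. Comparing the arcs at equal times gives, up to $O(s^3)$:

$$\oint F\,dt=\begin{cases}(T_{\rm I}-T_{\rm II})F-\dfrac{s^2}{2}\dfrac{\partial F}{\partial\dot x_2}\beta_2,&i=2\\[2mm]-T_{\rm III}F+\dfrac{s^2}{2}\dfrac{\partial F}{\partial\dot x_1}\beta_1,&i=1\end{cases}$$

The right side is evaluated at $(0,0,u_i)$.

Let $\sigma_i$ be the first entry of $\beta_i$ divided by that of $u_i$. Since $\oint\dot h_i\,dt=0$, the two time differences are $\sigma_2s^2/2$ and $\sigma_1s^2/2$, up to $O(s^3)$. Substituting:

$$\oint F\,dt=(-1)^i\frac{s^2}{2}\Big(\sigma_iF-\frac{\partial F}{\partial\dot x_i}\beta_i\Big)+O(s^3)\tag{13}$$

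Eq. 13 also applies to $(\partial\varphi_t)^{-1}X_{R_i}$, although this depends on $z$. At equal times, the arcs differ by $O(s^2)$ in $y$ and by $O(s)$ in $\eta$. The variable $\eta$ enters only with a factor $x_i$ or $t$, so the resulting error in the integral is $O(s^3)$.

The term $R_{12}$ contributes only on arc II. There, to leading order, $\int x_1dt=s^2u_1/2$ and $\int x_2dt=-s^2u_2/2$. Collecting terms in Eq. 9:

$$\begin{aligned}\Delta x_i&=(-1)^i\frac{s^2}{2}(\sigma_iu_i-\beta_i)+O(s^3)\\ \Delta z&=\frac{s^2}{2}\big[X_\Theta+(0,\pi_2-\pi_1)\big]+O(s^3)\end{aligned}\tag{14}$$

where:

$$\begin{aligned}\Theta&=\eta^\top a[u_1,u_2]-\tfrac12u_1^\top B_1[u_2]u_1+\tfrac12u_2^\top B_2[u_1]u_2\\ \pi_i&=u_i^\top\frac{\partial\Lambda_i}{\partial y}\big(\tfrac12\sigma_iu_i-\beta_i\big)\end{aligned}$$

### C. Cases

Suppose that $n_2\ge2$. The leading term of $\Delta x_2$ vanishes exactly when $\beta_2\wedge u_2=0$. This is a polynomial identity on an open set of $(u_1,u_2,\eta)$. The three terms of $\beta_2$ in Eq. 12 have different degrees in these variables, so each term must be parallel to $u_2$.

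The first and third terms do not contain $u_2$, and hence vanish. The second makes every vector an eigenvector of $\Lambda_2^{-1}B_2[u_1]$. The condition is therefore:

$$a=0,\qquad B_1=0,\qquad B_2[u_1]\text{ is a scalar multiple of }\Lambda_2\tag{15}$$

*1) Both contacts sticking.* Eq. 15 and its counterpart for contact 1 give $a=B_1=B_2=0$. All leading terms in Eq. 14 then vanish.

*2) Contact 1 frictionless, contact 2 sticking.* Here $\Delta x_1=0$ and $\pi_1=0$. Using Eq. 15, write $B_2[x_1]=2\kappa_1(y)x_1\Lambda_2$. Then $\beta_2=-2\kappa_1u_1u_2$ and $\sigma_2=-2\kappa_1u_1$, which gives:

$$\pi_2=\kappa_1u_1\,u_2^\top\frac{\partial\Lambda_2}{\partial y}u_2,\qquad \Theta=\kappa_1u_1\,u_2^\top\Lambda_2u_2$$

The derivatives of $\Lambda_2$ cancel in Eq. 14. The bracket reduces to $(0,\,-u_1(u_2^\top\Lambda_2u_2)\,\partial_y\kappa_1)$. It vanishes exactly when $\kappa_1$ is constant on $E$.

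*3) Both contacts frictionless.* Here $\Delta x=0$ and $\pi_1=\pi_2=0$. Writing $B_2[x_1]=2\kappa_1x_1$ and $B_1[x_2]=2\kappa_2x_2$:

$$\Theta=\eta^\top a\,u_1u_2-\kappa_2u_1^2u_2+\kappa_1u_1u_2^2$$

Hence $X_\Theta=0$ exactly when $a=0$ and both $\kappa_i$ are constant on $E$.

It remains to compare these conditions with C2. On $E$, the space $\ker J_1$ is $\{u_1=0\}$, and the vectors $w$ in C2 are those with $u_1=0$ and $\dot y=0$. For $u_1=0$, the flight acceleration of $x_1$ is $\beta_1$ plus terms free of $u_2$.

By Eq. 12, C2 for contact 1 therefore requires $a=0$. It also requires $B_2=0$ if $n_1\ge2$, or $B_2[x_1]=2\kappa_1x_1\Lambda_2$ with constant $\kappa_1$ if $n_1=1$. Together with the statement for contact 2, these are exactly the conditions found in the three cases. ∎

## VI. Derivatives of All Orders for an Oblique Pair

By K4, a non-orthogonal pair that commutes to order one is frictionless and has a constant $\gamma=\cos\theta_{12}$, with $0<|\gamma|<1$. The normalizations of Sec. IV-B show that it splits to order one.

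Suppose that the pair splits to order $k\ge1$. It is shown below that the pair then commutes to order $k$, and that commuting to order $k+1$ implies splitting to order $k+1$. By induction, commuting and splitting are equivalent at every order. With K1, this proves Theorem 2(a).

### A. Normal Form

By Eq. 6:

$$R=H_0(t,z)+V(t,x)-\tfrac12\dot x^\top\Lambda^0(x)\dot x+R^{(k)}+O(|x|^{k+1})$$

$$R^{(k)}=W(t,x,z)+\eta^\top A^{(k)}\dot x-\tfrac12\dot x^\top\Lambda^{(k)}\dot x$$

where $W$, $A^{(k)}$ and $\Lambda^{(k)}$ are homogeneous polynomials of degree $k$ in $x$.

First substitute $x\to x+\xi(x,y)$, with $\xi$ homogeneous of degree $k+1$ in $x$. Let $\chi=\Lambda^0(0)\xi$. At degree $k$, only $\Lambda^{(k)}$ changes, and its diagonal entries change by $2\,\partial\chi_i/\partial x_i$. Choose $\chi_i$ by integration so that both entries become zero.

Multiples of $x_2^{k+1}$ and $x_1^{k+1}$ may still be added to $\chi_1$ and $\chi_2$, respectively. Choose them so that $\chi_1=\gamma\chi_2$ on $x_1=0$ and $\chi_2=\gamma\chi_1$ on $x_2=0$. Then $x_i$ divides $\xi_i$, so the substitution is admissible. This step is a linearized form of the classical construction of a Chebyshev net.

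Next, subtract from $y$ the integral of $A^{(k)}dx$ along the path $(0,0)\to(x_1,0)\to(x_1,x_2)$. This removes the $\dot x_2$ term and leaves a $\dot x_1$ term divisible by $x_2$. The result is:

$$R^{(k)}=W+x_2\dot x_1\,\eta^\top a(x,y)-\dot x_1\dot x_2\,b(x,y)\tag{16}$$

where $a$ and $b$ have degrees $k-1$ and $k$ in $x$.

### B. Difference of the Branches

Both branches end at $x=0$. The terms with $V$ and $\Lambda^0$ do not depend on $z$. Eq. 9 therefore gives:

$$\Delta z=\oint X_{R^{(k)}}\,dt+O(s^{k+2})\tag{17}$$

Within this error, $(t,z)$ may be frozen at $(0,\bar z)$, and the arcs may be replaced by the straight segments of the table. The integral is a multiple of $s^{k+1}$, so the pair commutes to order $k$.

Suppose that it commutes to order $k+1$, so that the integral vanishes for an open set of velocities. The three terms of Eq. 16 contribute homogeneous rational functions of $u$, of degrees $k$, $k+1$ and $k+2$. Each must vanish separately.

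The last two terms are zero on arcs I and III. On arc II:

$$\int_0^sx_1^px_2^{k-p}\,dt=\frac{s^{k+1}}{k+1}\binom kp^{-1}u_1^p(-u_2)^{k-p}\tag{18}$$

Distinct monomials in $x$ give distinct nonzero monomials in $u$. Hence $X_{\eta^\top a}=0$ and $X_b=0$. It follows that $a=0$ and that $b$ is independent of $y$.

For the first term, write $W=\sum_pW_p(t,z)\,x_1^px_2^{k-p}$. Using the table and Eq. 18:

$$\begin{aligned}\frac{k+1}{s^{k+1}}\oint X_W\,dt={}&(\rho_1-1)u_1^kX_{W_k}+(\rho_2-1)(-u_2)^kX_{W_0}\\&-\sum_{p=1}^{k-1}\binom kp^{-1}u_1^p(-u_2)^{k-p}X_{W_p}\end{aligned}\tag{19}$$

where:

$$\rho_1-1=\frac{-\gamma u_2}{u_1+\gamma u_2},\qquad \rho_2-1=\frac{-\gamma u_1}{u_2+\gamma u_1}$$

The rational function in Eq. 19 vanishes on an open set, and hence identically. Since $0<|\gamma|<1$, its first two scalar coefficients have poles on two different lines. This forces $X_{W_k}=X_{W_0}=0$. The remaining polynomial then gives $X_{W_p}=0$ for all $p$.

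Thus $R^{(k)}$ is independent of $z$, and it can be absorbed into $V$ and $\Lambda^0$. The pair splits to order $k+1$. ∎

### C. The SO Case

For $k=1$, take $\Lambda^0$ constant and $V=0$. Write $W=w_1x_1+w_2x_2$ and $b=b_1x_1+b_2x_2$. At $x=0$, Eq. 10 becomes:

$$\begin{aligned}\ddot x_1+\gamma\ddot x_2&=\eta^\top a\,\dot x_2-b_2\dot x_2^2-w_1+\lambda_1\\ \gamma\ddot x_1+\ddot x_2&=-\eta^\top a\,\dot x_1-b_1\dot x_1^2-w_2+\lambda_2\end{aligned}$$

Also, $G_{ii}=1/(1-\gamma^2)$ is constant on $E$.

Set $\lambda=0$, and then $\dot x_1=0$ or $\dot x_2=0$. This shows that C2 holds exactly when $a=0$ and $b_1,b_2$ are constant. Setting $\dot x=\ddot x=0$ gives $\lambda_i=w_i$, so C3 holds exactly when $W$ is independent of $z$. By Sec. VI-B, the pair commutes to order two if and only if it satisfies C2 and C3.

### D. Analytic Systems

Let $d_i$ be the signed distance to $\{h_i=0\}$ in the kinetic metric. For $y\in E$, consider the analytic Fermi coordinates:

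$$(r,y)\mapsto\exp_y(r_1\nabla d_1+r_2\nabla d_2)$$

If a system splits exactly, then in these coordinates $L$ is a sum of Lagrangians in $r$ and in $y$, and each $d_i$ depends only on $r$.

Each Taylor coefficient of these functions at $(t^*,q^*)$ depends on finitely many derivatives of the data. If the pair splits to every order, the same identities therefore hold for the Taylor series. By analyticity they hold in a neighborhood, and $L$ splits exactly in the admissible coordinates $(d_1,d_2,y)$. Together with part (a), this proves Theorem 2(b). ∎

## VII. Extension to Many Contacts

### A. Proof of Theorem 1

By K4 and Secs. V and VI-C, a pair commutes to order two exactly when it satisfies C1–C3. Necessity now follows from K1.

For sufficiency, suppose that all pairs commute to order two. By K1 and induction, it is enough to show that this remains true after one contact $i$ is closed.

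*1) First order.* Closing $i$ replaces each block $G_{jl}$ by $G_{jl}-G_{ji}G_{ii}^{-1}G_{il}$. There are three possibilities for a pair $(j,l)$.

- If $j$ or $l$ is sticking, both terms vanish by C1.
- If only $i$ is sticking, the blocks of the pair are unchanged.
- If all three are frictionless, the new angle is a function of the three constant angles.

Hence C1 is inherited, and the pair commutes to order one.

*2) Second order.* Take a state at which $i,j,l$ land together while the other gaps are positive. By the previous step, the Taylor expansion at this state begins with:

$$\Phi_{ijl}-\Phi_{ilj}=c_i\,\ell_i^2+\cdots$$

Here $\ell_i$ is the differential of the lag of $(j,l)$ after $i$ is closed, and $c_i$ is the SO mismatch of that pair. Define $c_j,\ell_j$ and $c_l,\ell_l$ by cyclic permutation.

Branches that differ by an exchange of their first two contacts agree to order two, by assumption. Adding the three differences:

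$$c_i\ell_i^2+c_j\ell_j^2+c_l\ell_l^2=0\tag{20}$$

This is the vertex compatibility condition known from multivariate splines [10].

Let $t_i,t_j,t_l$ be the touchdown times in flight. Their differentials are independent, and:

$$\ell_i=\rho_{l|i}(dt_l-dt_i)-\rho_{j|i}(dt_j-dt_i)$$

Here $\rho_{j|i}$ is the ratio of the values of $\dot h_j$ before and after impact $i$. It equals $1$ for an orthogonal pair. Otherwise, $1/\rho_{j|i}=1-G_{ji}\dot h_i/(G_{ii}\dot h_j)$.

Proportionality of $\ell_i$ and $\ell_j$ is a rational condition on $(\dot h_i,\dot h_j,\dot h_l)$. To see that it is not an identity, let $|\dot h_l|\to\infty$. Then $\rho_{l|i}$ and $\rho_{l|j}$ tend to $1$, and the condition becomes $\rho_{j|i}+\rho_{i|j}=1$. Equivalently:

$$(1-1/\rho_{j|i})(1-1/\rho_{i|j})=1$$

The left side is $0$ or $\cos^2\theta_{ij}<1$, so this is false.

For a dense set of velocities, the three linear forms are therefore pairwise non-proportional, and their squares are linearly independent. Eq. 20 gives $c_i=0$. By continuity, this holds for all nearby velocities and up to the boundary. Finally, $P_{\{i\}}$ maps onto the velocities of the system with $i$ closed, so all states of that system near the nominal one are covered. ∎

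### B. Proof of Theorem 2(c)

Suppose that the flow is $C^k$ for all $k$. The two branches of each pair are analytic and have the same Taylor series, so they coincide. By Theorem 2(b), each pair splits exactly.

The plane field $N_{ij}=\operatorname{span}(\nabla d_i,\nabla d_j)$ is then parallel in the kinetic metric, and it is invariant under the covariant Hessian of $U$. The same holds for the line field $N_{ij}\cap N_{il}$, which is spanned by the unit vector $\nabla d_i$.

Each $\nabla d_i$ is therefore parallel. The metric splits locally into a flat factor with coordinates $x_i=d_i$ and a remaining factor, and $U$ splits into a corresponding sum.

The vectors $\nabla d_i$ are eigenvectors of the self-adjoint Hessian, and no two are orthogonal. They thus share one eigenvalue $\mu$, so $\partial^2U/\partial x^2=\mu\Lambda$. Symmetry of the third derivatives makes $\mu$ independent of $x$. This is Eq. 7.

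Conversely, the form of Eq. 7 survives the closing of contacts. For any pair, the plane of its two normals splits off exactly. The two branches then coincide, and K1 applies. ∎

## VIII. Dependence on the Potential

This section proves Theorem 3. Conditions C1 and C2 do not involve $U$, and C3 holds for every orthogonal pair.

Since $n>n_1+n_2$, the pair $(1,2)$ has a complementary coordinate $y^1$, chosen to vanish at $q^*$. For an oblique frictionless pair, adding $h_1y^1$ to $U$ adds $y^1$ to the stance force $\lambda_1$. Condition C3 cannot hold for both potentials. The first claim now follows from Theorem 1.

For the second claim, take $U_1=h_1h_2y^1$ and the test motion at $(t^*,q^*,v^*)$. The added potential vanishes identically once either contact is closed, so it acts only on arc II.

On that arc its force is $O(s^2)$. It changes the momenta by $O(s^3)$ and the positions by $O(s^4)$. By Eq. 10, the change in $\dot x$ affects the final $(x,z)$ only at order $s^4$. The momentum conjugate to $y^1$ changes by:

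$$-\epsilon\int_0^sh_1h_2\,dt+O(s^4)=\frac{\epsilon}{6}\,\dot h_1\dot h_2\,s^3+O(s^4)$$

By Eq. 3, $\dot h_1\dot h_2\neq0$. The $s^3$ coefficient of $\Delta$ is therefore a nonconstant affine function of $\epsilon$, and it vanishes at most once. K1 and K2 complete the proof. ∎

## IX. Floating-Base Robots and Examples

Let $p_1,p_2\in\mathbb R^3$ be the positions of the two feet in Theorem 4.

### A. Sticking Feet

Suppose that the flow is $C^1$. By K1 and K4, $G_{12}=0$ on $\Gamma_{12}$. This property is invariant under rigid motions, so it depends only on the internal joint configuration.

Since $p_1\ne p_2$, lifting and tilting the robot adjusts $h_1$ and $h_2$ independently. Hence $\Gamma_{12}$ realizes an open set of joint configurations. With joint limits ignored, these configurations form a compact connected analytic manifold. By analyticity, $G_{12}=0$ on all of it.

Choose a configuration that maximizes $|p_1-p_2|$, and let $e$ be the unit vector along $p_1-p_2$. Stationarity gives $e^\top J_1=e^\top J_2$. This row is nonzero, because a translation along $e$ moves the feet. Therefore:

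$$e^\top G_{12}\,e=(e^\top J_1)M^{-1}(e^\top J_1)^\top>0$$

This contradiction proves Theorem 4(a). ∎

### B. Frictionless Feet

Identify each generalized velocity with the velocity field of the material points. The kinetic inner product is then $\int v\cdot w\,dm$. The covariant derivative is the ordinary derivative followed by the orthogonal projection $\Pi$ onto the velocity fields allowed by the joints.

Suppose that the flow is $C^2$ and the pair is not orthogonal. By Sec. VI, the pair splits to order two near an interior point $\bar q$ of $\Gamma_{12}$. Along $E$ the connection is that of a product, so the unit normals $\nabla h_i/|\nabla h_i|$ are parallel along $E$.

Vertical translation is also a parallel field, and its inner product with $\nabla h_i$ is $1$. Hence $|\nabla h_i|$ is constant on $E$, and:

$$\operatorname{Hess}h_i(Y,\cdot)=0\qquad\text{for all }Y\text{ tangent to }E\tag{21}$$

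Let $e$ be the unit vector along $p_1-p_2$ at $\bar q$. Let $Y$ be the field of rigid rotation about the line through the feet at $\bar q$, so that $\nabla_vY=\Pi(e\times v)$. For $\nu\perp e$, put $f_\nu=\nu\cdot(p_1-p_2)$ and $F_\nu=\nabla f_\nu(\bar q)$.

For vertical $\nu$, Eq. 21 gives $\operatorname{Hess}f_\nu(Y,\cdot)=0$ at $\bar q$ and at its small rotations about the line. These rotations are isometries. The identity thus holds at $\bar q$ for nearby $\nu$, and by linearity for all $\nu\perp e$. Differentiating $df_\nu(Y)=f_{\nu\times e}$ now gives:

$$F_{\nu\times e}=\Pi(F_\nu\times e)$$

Applying this twice, with $(\nu\times e)\times e=-\nu$:

$$\|F_\nu\|\le\|F_{\nu\times e}\|\le\|F_\nu\times e\|\le\|F_\nu\|$$

Equality holds throughout. Hence $F_\nu\perp e$ at almost every material point, and $F_\nu\times e$ is an allowed velocity field.

On one link, write $F_\nu=\omega\times r+v_0$. The mass of the link is not confined to a plane, so the first property gives $\omega=\omega_0e$. The linear part of $F_\nu\times e$ is then $\omega_0$ times the projection onto $e^\perp$. By the second property it is skew-symmetric, so $\omega_0=0$.

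Every link therefore translates under $F_\nu$. Adjacent links share a joint point, so all links translate together. This gives $\|F_\nu\|^2=df_\nu(F_\nu)=0$. For $\nu\ne0$, however, tilting the robot changes $f_\nu$, so $F_\nu\ne0$. This contradiction proves Theorem 4(b). ∎

### C. Examples

*1) Decoupled limbs.* As in Ref. [7], let $M=\operatorname{diag}(M_0(q_0),\dots,M_m(q_m))$, and let $x_i$ depend only on $q_i$. All pairs are orthogonal. The vector $w$ in C2 moves only limb $j$, so $\mathcal K_i(w,\cdot)=0$. In the model of Sec. II, the flow is therefore $C^2$ for every potential, even one that couples the limbs directly. Under the dimension assumption of Theorem 3, this order cannot be raised.

*2) A spinning dumbbell.* An axisymmetric body lands on two frictionless spheres of equal radius. Their centers lie on the axis, at distances $l_1$ and $l_2$ on opposite sides of the center of mass. The mass is $m_b$, the transverse inertia is $I_t$, and the axial inertia is $I_a>0$.

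Let $\zeta$ be the height of the center of mass less the radius, and let $\psi,\phi,\chi$ be pitch, yaw and spin. The gaps are $\zeta+l_1\sin\psi$ and $\zeta-l_2\sin\psi$. Omitting the horizontal translation:

$$L=\tfrac12m_b\dot\zeta^2+\tfrac12I_t(\dot\psi^2+\dot\phi^2\cos^2\psi)+\tfrac12I_a(\dot\chi+\dot\phi\sin\psi)^2-m_bg\zeta$$

Here $A=0$ and $\Lambda$ depends only on the gaps, so C1 and C2 hold. In stance:

$$G_{12}=\frac1{m_b}-\frac{l_1l_2}{I_t},\qquad l_2\lambda_2-l_1\lambda_1=I_a\dot\chi\dot\phi$$

The forces depend on the state, so C3 holds only when $G_{12}=0$. At a transversal touchdown, the flow is thus always $C^1$. It is $C^2$ exactly when $I_t=m_bl_1l_2$, that is, when the sphere centers are mutual centers of percussion.

## X. Summary

For independent contacts, transversal plastic impacts, potential forces and no release, three pairwise conditions decide whether the flow is $C^2$ through a simultaneous touchdown. When they hold, any one order of the contacts gives the correct Hessian. When a pair satisfies C1 but fails C2 or C3, Eqs. 14 and 17 give the SO mismatch between its two orders.

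For two oblique frictionless contacts, each further derivative is equivalent to one further order of splitting. For orthogonal pairs, an exact criterion beyond second order is not given. Theorem 3 shows that no condition on the inertia and contact geometry alone can ensure a third derivative when each pair leaves some freedom of motion.
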